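# A SHORT PROOF OF THE COERCIVITY CRITERIA FOR THE ZEROS OF A MONOTONE OPERATOR IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranjbar proved that a monotone operator satisfying the range condition on a Hadamard space has a zero if and only if a coercivity condition R1 holds, and has a nonempty bounded set of zeros if and only if a coercivity condition R2 holds. We give a short proof of both equivalences directly from the definitions. It uses no geodesics, curvature inequality, Δ-convergence, demiclosedness principle or continuity of resolvents. The equivalences therefore hold for monotone operators satisfying the range condition on any complete metric space.

**Key Words and Phrases:** Monotone operators, coercivity conditions, range condition, quasilinearization, Hadamard spaces.

**2020 Mathematics Subject Classification:** 47H05, 47H10, 47J05.

## 1. Problem description

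Minimizers of convex functions and fixed points of nonexpansive mappings can both be described as solutions of the problem

$$\text{find } x\in\mathbb D(A) \text{ with } \mathbf 0\in Ax, \tag{1.1}$$

where $A$ is a monotone operator. This note concerns conditions that decide whether (1.1) is solvable and whether its solutions form a bounded set.

For maximal monotone operators on Hilbert spaces, Zhang, He and Jiang [15] answered these questions with coercivity conditions taken from the theory of variational inequalities [4, 6]. Their boundedness criterion assumes a convex domain. Ansari and Babu [2] treated Hadamard manifolds; see also the related paper [10]. For a monotone operator satisfying the range condition on a Hadamard space, Ranjbar [13, Theorems 4.1 and 5.1] proved that

- condition **R1** holds if and only if $A^{-1}(\mathbf 0)$ is nonempty;
- condition **R2** holds if and only if $A^{-1}(\mathbf 0)$ is nonempty and bounded.

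The two conditions are recalled in Section 3. The proof in [13] rests on Δ-compactness, the demiclosedness principle, firm nonexpansiveness of resolvents and estimates along geodesics.

We prove both statements, in every complete metric space, without these tools and without quoting any other result. Each equivalence has one substantial direction. To obtain a zero from **R1**, we use a single identity three times, showing that a resolvent sequence is bounded, that it is Cauchy, and that its limit is a zero. To obtain **R2**, we write down the point that the condition asks for: it is the resolvent of the given point.

The ingredients have a history. The resolvent sequence and the two easy directions come from [13]. The Cauchy argument goes back in Hilbert spaces to Minty [12] and Halpern [7] (see also Crandall and Pazy [5]), and Sipoş [14, Section 5] gave a general CAT(0) version. Our contribution is the direct verification of **R2** and an arrangement of the existence proof that needs no geometry. Remarks 4.1 and 5.1 compare the argument with [13] and [14]. The full texts of [2, 10, 15] were not available to us, and we claim no priority in their settings.

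## 2. Basic definitions and preliminaries

Let $(X,d)$ be a nonempty metric space. A Hadamard space is a complete CAT(0) space, but only its completeness will matter in Sections 4 and 5.

Write $\overrightarrow{ab}$ for the pair $(a,b)\in X\times X$. The *quasilinearization* of Berg and Nikolaev [3] is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

This expression is continuous in the four points, changes sign when either pair is reversed, and satisfies $\langle\overrightarrow{ab},\overrightarrow{ab}\rangle=d^2(a,b)$. A special case of the definition is

$$2\langle\overrightarrow{ab},\overrightarrow{ca}\rangle=d^2(b,c)-d^2(a,b)-d^2(a,c). \tag{2.1}$$

For $t\in\mathbb R$, let $[t\overrightarrow{ab}]$ denote the function $\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. These functions form the *dual space* $X^*$. The value of $x^*\in X^*$ at $\overrightarrow{xy}$ is written $\langle x^*,\overrightarrow{xy}\rangle$, and $\mathbf 0=[\overrightarrow{aa}]$ is the zero function.

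For a Hadamard space, this is the dual of Ahmadi Kakavandi and Amini [1] used in [13]. Indeed, two triples $(t,a,b)$ are identified there when the associated functions $x\mapsto t\langle\overrightarrow{ab},\overrightarrow{ax}\rangle$ differ by a constant, and the increment of such a function from $x$ to $y$ is $t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$.

**Definition 2.1.** [9] Let $A:X\to2^{X^*}$. Put $\mathbb D(A)=\{x:Ax\ne\emptyset\}$ and $A^{-1}(\mathbf 0)=\{x:\mathbf 0\in Ax\}$.

- $A$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Equivalently,
$$\langle x^*,\overrightarrow{yx}\rangle+\langle y^*,\overrightarrow{xy}\rangle\ge0. \tag{2.2}$$
- The *resolvent* of order $\lambda>0$ is $J_\lambda z=\{x\in X:[\frac1\lambda\overrightarrow{xz}]\in Ax\}$.
- $A$ satisfies the *range condition* if $J_\lambda z\neq\emptyset$ for all $\lambda>0$ and $z\in X$.

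## 3. Coercivity conditions

Let $B_\delta[z]$ be the closed ball with centre $z$ and radius $\delta$. The conditions of [13] read as follows.

- **R1**: there are $z\in X$ and $\delta>0$ such that each $x\in\mathbb D(A)\setminus B_\delta[z]$ admits $y\in\mathbb D(A)$ with
$$d(y,z)<d(x,z)\quad\text{and}\quad\inf_{x^*\in Ax}\langle x^*,\overrightarrow{yx}\rangle\ge0.$$
- **R2**: there are $z\in X$ and $\delta>0$ such that each $x\in\mathbb D(A)\setminus B_\delta[z]$ admits $y\in\mathbb D(A)$ with
$$d(y,z)<d(x,z)\quad\text{and}\quad\sup_{y^*\in Ay}\langle y^*,\overrightarrow{yx}\rangle>0.$$

To specify the centre and the radius, we say that a condition holds *for $(z,\delta)$*.

## 4. Existence of solutions

**Theorem 4.1.** *Let $X$ be a complete metric space, for instance a Hadamard space, and let $A:X\to2^{X^*}$ be monotone and satisfy the range condition. Then* **R1** *is equivalent to $A^{-1}(\mathbf 0)\ne\emptyset$.*

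*Proof.* If $p$ is a zero, then (2.2) gives $\langle x^*,\overrightarrow{px}\rangle\ge0$ whenever $x^*\in Ax$. So **R1** holds, with $y=p$, for every $(z,\delta)$ such that $p\in B_\delta[z]$.

Conversely, let **R1** hold for $(z,\delta)$. For each integer $n\ge1$, choose $x_n\in J_nz$, and put $x_n^*=[\frac1n\overrightarrow{x_nz}]\in Ax_n$ and $r_n=d(x_n,z)$. By (2.1),

$$2n\langle x_n^*,\overrightarrow{yx_n}\rangle=d^2(y,z)-r_n^2-d^2(x_n,y)\qquad(y\in X). \tag{4.1}$$

*The sequence is bounded.* The right side of (4.1) is negative whenever $d(y,z)<r_n$. Thus $x_n$ admits no point $y$ as in **R1**, and so $r_n\le\delta$.

*The sequence converges.* Let $m>n$. Apply (2.2) to $(x_n,x_n^*)$ and $(x_m,x_m^*)$, multiply by $2mn$, and evaluate both terms by (4.1). The result is

$$(m+n)\,d^2(x_m,x_n)\le(m-n)(r_m^2-r_n^2).$$

Hence $r_n\le r_m$ and $d^2(x_m,x_n)\le r_m^2-r_n^2$. The bounded nondecreasing sequence $(r_n^2)$ converges, so $(x_n)$ is Cauchy and has a limit $p\in B_\delta[z]$.

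*The limit is a zero.* Choose $q\in J_1p$, so that $[\overrightarrow{qp}]\in Aq$. By (2.2),

$$0\le\langle x_n^*,\overrightarrow{qx_n}\rangle+\langle\overrightarrow{qp},\overrightarrow{x_nq}\rangle.$$

As $n\to\infty$, the first term tends to $0$ by (4.1), and the second tends to $-d^2(p,q)$. Therefore $q=p$ and $\mathbf 0=[\overrightarrow{pp}]\in Ap$. □

**Remark 4.1.** In [13], a Δ-convergent subsequence of $(x_n)$ is extracted, and its limit is identified by a demiclosedness lemma for $A$. That lemma draws on the metric of $X^*$, firm nonexpansiveness of the resolvent, the demiclosedness principle for nonexpansive mappings, and Δ-closedness of closed convex sets. All of this is replaced by the last two paragraphs of the proof.

In a Hadamard space one could instead finish by quoting Sipoş [14, Theorem 5.2], and our Cauchy estimate is that of [14, Lemma 5.1]. There the limit is identified by comparing $x_n$ with its own resolvent, estimating their distance by the Cauchy–Schwarz inequality, and using continuity of the resolvent. The last two steps rely on the CAT(0) property. Comparing $x_n$ with the single point $q$ removes both. This device is borrowed from the familiar proof that the range condition implies maximal monotonicity.

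## 5. Boundedness of the solution set

**Theorem 5.1.** *Let $X$ be a complete metric space, for instance a Hadamard space, and let $A:X\to2^{X^*}$ be monotone and satisfy the range condition. Then* **R2** *is equivalent to $A^{-1}(\mathbf 0)$ being nonempty and bounded.*

*Proof.* Let **R2** hold for $(z,\delta)$. For $x\in\mathbb D(A)\setminus B_\delta[z]$ and the corresponding $y$, monotonicity gives

$$\inf_{x^*\in Ax}\langle x^*,\overrightarrow{yx}\rangle\ \ge\ \sup_{y^*\in Ay}\langle y^*,\overrightarrow{yx}\rangle>0.$$

This excludes $\mathbf 0\in Ax$, so all zeros lie in $B_\delta[z]$. It also yields **R1**, so a zero exists by Theorem 4.1.

Conversely, let $z$ be a zero and choose $\delta>0$ with $A^{-1}(\mathbf 0)\subset B_\delta[z]$. Given $x\notin B_\delta[z]$, take $y\in J_1x$ and $y^*=[\overrightarrow{yx}]\in Ay$. Since $x$ is not a zero, $y\ne x$, and so

$$\langle y^*,\overrightarrow{yx}\rangle=d^2(x,y)>0.$$

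Applying (2.2) to $(y,y^*)$ and $(z,\mathbf 0)$, and then (2.1), we get

$$0\le2\langle\overrightarrow{yx},\overrightarrow{zy}\rangle=d^2(x,z)-d^2(x,y)-d^2(y,z). \tag{5.1}$$

Hence $d(y,z)<d(x,z)$, which proves **R2**. □

**Remark 5.1.** In [13], **R2** is obtained by contradiction. The resolvent is applied along a geodesic from a zero to $x$, its displacement is estimated using firm nonexpansiveness and convexity inequalities for the quasilinearization, and a limit is taken with the help of demiclosedness. The argument above evaluates the resolvent once and takes no limit. Inequality (5.1) is standard (see, for example, [11, (1.3)]). The simplification lies in noticing that it already gives **R2**.

The proof of the two main theorems of [13] is now complete. The same argument also identifies the balls for which each condition holds.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, fix $z\in X$ and $\delta>0$. Then:*

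(i) **R1** *holds for $(z,\delta)$ if and only if $A^{-1}(\mathbf 0)\cap B_\delta[z]\ne\emptyset$;*

(ii) **R2** *holds for $(z,\delta)$ if and only if $\emptyset\ne A^{-1}(\mathbf 0)\subset B_\delta[z]$.*

*Proof.* The preceding proofs give everything except the "if" part of (ii), where $z$ need not be a zero. Let $x\notin B_\delta[z]$ and choose $y_n\in J_nx$. Since a zero exists, **R1** holds with centre $x$ and some radius. By the proof of Theorem 4.1, $(y_n)$ converges to a zero, which lies in $B_\delta[z]$ by assumption. For large $n$ we thus have $d(y_n,z)<d(x,z)$. Moreover, $[\frac1n\overrightarrow{y_nx}]\in Ay_n$ then takes the positive value $\frac1nd^2(x,y_n)$ at $\overrightarrow{y_nx}$. □

**Example 5.1.** Completeness cannot be omitted from either theorem. Let $X=(0,\infty)$ with the usual metric, and identify $[t\overrightarrow{ab}]$ with the number $t(b-a)$. The operator $Ax=\{x\}$ is monotone, and $z/(1+\lambda)\in J_\lambda z$ for all $z\in X$ and $\lambda>0$. Both **R1** and **R2** hold for $(z,\delta)=(1,1)$, with $y=1$, but $A$ has no zero.

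## 6. Application to convex minimization

This section and the next recover the applications in [13], now with a prescribed ball. Let $X$ be a Hadamard space and let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its subdifferential [1] is

$$\partial f(x)=\{x^*\in X^*: f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle\text{ for all }y\in X\}.$$

It is immediate from this formula that $\partial f$ is monotone and that its zeros are the minimizers of $f$. It satisfies the range condition by [1, Theorem 4.2] and [9, Proposition 5.2]. Corollary 5.2 therefore gives the following.

**Corollary 6.1.** *For such $X$ and $f$, the operator $\partial f$ satisfies* **R1** *for $(z,\delta)$ exactly when $B_\delta[z]$ contains a minimizer of $f$. It satisfies* **R2** *for $(z,\delta)$ exactly when $f$ has a minimizer and all its minimizers lie in $B_\delta[z]$.*

## 7. Application to fixed point theory

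Let $X$ be a Hadamard space and let $T:X\to X$ be nonexpansive. The operator $Ax=\{[\overrightarrow{(Tx)x}]\}$ is monotone [8, Proposition 4.2], and its set of zeros is the fixed point set $F(T)$. Corollary 5.2 applies again.

**Corollary 7.1.** *Assume that this operator $A$ satisfies the range condition. Then* **R1** *holds for $(z,\delta)$ exactly when $F(T)\cap B_\delta[z]\neq\emptyset$, and* **R2** *holds for $(z,\delta)$ exactly when $\emptyset\ne F(T)\subset B_\delta[z]$.*

## References

[1] B. Ahmadi Kakavandi, M. Amini, *Duality and subdifferential for convex functions on complete CAT(0) metric spaces*, Nonlinear Anal., **73**(2010), 3450-3455.

[2] Q.H. Ansari, F. Babu, *Existence and boundedness of solutions to inclusion problems for maximal monotone vector fields in Hadamard manifolds*, Optim. Lett., **14**(2020), 711-727.

[3] I.D. Berg, I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata, **133**(2008), 195-218.

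[4] M. Bianchi, N. Hadjisavvas, S. Schaible, *Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities*, J. Optim. Theory Appl., **122**(2004), 1-17.

[5] M.G. Crandall, A. Pazy, *Semi-groups of nonlinear contractions and dissipative sets*, J. Funct. Anal., **3**(1969), 376-418.

[6] A. Daniilidis, N. Hadjisavvas, *Coercivity conditions and variational inequalities*, Math. Program., **86**(1999), 433-438.

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[8] H. Khatibzadeh, S. Ranjbar, *A variational inequality in complete CAT(0) spaces*, J. Fixed Point Theory Appl., **17**(2015), 557-574.

[9] H. Khatibzadeh, S. Ranjbar, *Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces*, J. Aust. Math. Soc., **103**(2017), 70-90.

[10] H. Khatibzadeh, M. Rezaei, S. Ranjbar, *Coercivity conditions, zeros of maximal monotone operators, and monotone equilibrium problems*, J. Nonlinear Var. Anal., **5**(2021), 519-530.

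[11] F. Kohsaka, *Fixed points of metrically nonspreading mappings in Hadamard spaces*, arXiv:1811.12698.

[12] G.J. Minty, *On a "monotonicity" method for the solution of nonlinear equations in Banach spaces*, Proc. Nat. Acad. Sci. U.S.A., **50**(1963), 1038-1041.

[13] S. Ranjbar, *Nonemptiness and boundedness of the set of zeros of a monotone operator in Hadamard spaces*, Fixed Point Theory, **25**(2024), 339-352.

[14] A. Sipoş, *Revisiting jointly firmly nonexpansive families of mappings*, arXiv:2006.02167.

[15] Y. Zhang, Y. He, Y. Jiang, *Existence and boundedness of solutions to maximal monotone inclusion problem*, Optim. Lett., **11**(2017), 1565-1570.
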